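# Self-Imputing Neural Jump ODEs: Consistent Filtering through Hidden Digits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Jump ODE of Herrera, Krach and Teichmann discards its hidden state at every observation and replaces missing coordinates by its own forecasts. Its convergence theorem does not cover this self-imputation, and later guarantees for incomplete data use models with additional memory. We show that the original scheme is already consistent for Markov processes, because it can store the past in the low-order digits of its forecasts. For an elliptic diffusion, equicontinuous predictors can be consistent only if the coordinates are independent and have affine drifts. We also determine the cost of the hidden digits. If imputed values are rounded to precision $\delta$, the best excess loss for a $d$-dimensional linear SDE with correlated noise is of exact order $\delta^{2/(d+2)}$. For a family of smooth nonlinear diffusions in the plane, it tends to zero more slowly than every power of $\delta$.

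## 1 Introduction

Time series are often described by a stochastic differential equation (SDE)
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t\tag{1}$$
whose solution is seen at irregular times. Herrera et al. (2021) introduced the Neural Jump ODE (NJ-ODE) to learn the conditional expectation of such a process, and proved convergence for complete observations. In that case the last observation summarizes the past, so their model has no recurrent cell.

Their climate and hospital data, however, have missing coordinates. They fill these with the current forecast and restart the model from the completed vector. Since the optimal prediction now depends on many past observations, it is natural to ask what this scheme converges to.

**Contribution.** We identify the limit for every continuous process with square integrable supremum. For Markov processes it is the optimal prediction. We then classify the elliptic diffusions for which equicontinuous predictors reach this limit, and quantify the numerical precision that is needed.

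**Level of detail.** The main text explains the results informally. Precise statements and all proofs are in the appendix.

## 2 Problem statement

A process $X$ in $\mathbb R^d$, $d\ge2$, is observed at random times $t_1<\dots<t_n$. At time $t_i$, a mask $m_i\in\{0,1\}^d$ indicates which coordinates are revealed. The target is the conditional expectation $\hat X_i$ of $X_{t_i}$ given the earlier observations.

**Example.** Let $X$ consist of two Brownian motions with correlation $\varrho\ne0$. Both are measured at $t_1$, with values $(z_1,z_2)$. At $t_2$ only the second is measured, with value $x$. The best estimate of the first is now $z_1+\varrho(x-z_2)$. A model that imputes the exact forecast restarts from $(z_1,x)$. It has lost $z_2$ and cannot compute this estimate.

## 3 Background

**NJ-ODE with self-imputation.** The model consists of three networks $\rho,f,g$ with weights $\theta$. For $t_i\le t<t_{i+1}$,
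$$
\begin{aligned}
\tilde x_i&=m_i\odot X_{t_i}+(\mathbf 1-m_i)\odot[Y_{t_i-}]_\delta, & H_{t_i}&=\rho(\tilde x_i,m_i),\\
dH_t&=f(H_t,Y_{t_i},t_i,t-t_i)\,dt, & Y_t&=g(H_t).
\end{aligned}\tag{2}
$$
Here $\odot$ is the coordinatewise product, $[\cdot]_\delta$ rounds each coordinate to $\delta\mathbb Z$, and $[y]_0=y$. The scheme of Herrera et al. is the case $\delta=0$.

**Objective function.** Write $\langle Z_i\rangle=\mathbb E[\frac1n\sum_{i=1}^nZ_i]$, where an empty average is zero. Their masked loss is
$$\Phi_\delta(\theta)=\Big\langle\big(|m_i\odot(X_{t_i}-Y_{t_i})|+|m_i\odot(Y_{t_i}-Y_{t_i-})|\big)^2\Big\rangle .$$

## 4 Proposed construction – forecasts as messages

**Hidden digits.** Suppose that $(z_1,z_2)=(0.74,0.56)$ in the example. Predicting $0.740056$ for the first coordinate costs almost nothing. If this coordinate is missing, the number is imputed and the model can read off $z_2$. Every incomplete observation lets such a message through. A complete observation blocks it, but then the Markov property makes it unnecessary.

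**What to send.** The model must write its messages before it knows which of them will arrive. If its current conditional law is Gaussian with mean $y$ and precision matrix $J$, we let coordinate $j$ carry row $j$ of $J$ and the number $(Jy)_j$. Whichever coordinates are missing, their messages suffice for the Kalman update. Together with the forecast itself, each coordinate carries $d+2$ numbers, so each number gets accuracy about $\delta^{1/(d+2)}$.

## 5 Main results – consistency and its cost

The following statements summarize Theorems B.1, C.1, D.1 and D.2. The last two assume Poisson observation times and that every nonzero mask can occur.

**Theorem 5.1 (informal).** *With optimal weights, the self-imputing NJ-ODE converges to the conditional expectation given all observations from the last complete one onward. For a Markov process this is the optimal prediction.*

Herrera et al. remark, in their discussion of PhysioNet, that the model cannot learn dependence on more than the last observation. With missing data it can. If one appends a coordinate that is never observed, it is even consistent for non-Markovian processes.

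**Theorem 5.2 (informal).** *For an elliptic diffusion, an equicontinuous sequence of self-imputing predictors can be consistent if and only if the coordinates are independent scalar diffusions with affine drifts.*

For every other elliptic diffusion, a bound on the Lipschitz constants of the networks leaves a positive error, whatever their size.

**Theorem 5.3 (informal).** *For a linear SDE whose noise correlations connect all coordinates, the best excess loss at precision $\delta$ lies between two constant multiples of $\delta^{2/(d+2)}$. There are planar diffusions with smooth bounded coefficients for which it is not $O(\delta^\varepsilon)$ for any $\varepsilon>0$.*

Thus, in the linear case, only one in $d+2$ digits of the feedback becomes a correct digit of the forecast. The lower bounds hold for all measurable predictors that use the same feedback.

## 6 Related work

**Neural Jump ODEs.** Krach et al. (2022) prove consistency for incomplete observations by supplying the signature of the observed path. Krach et al. (2026) obtain it under weaker assumptions from a recurrent state. Theorem 5.1 needs neither, and Theorems 5.2 and 5.3 measure what is lost without them.

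**Imputation.** In static regression, Le Morvan et al. (2021) show that almost every imputation permits Bayes optimal prediction, while conditional mean imputation generally forces a discontinuous regression function. Step 1 in the proof of Theorem C.1 is a dynamic relative of the second result. In their setting all observed values reach the predictor, whereas in (2) they are overwritten.

**Signalling and memory.** Sending information through arbitrarily small changes of an action is an idea from decentralized control (Bismut, 1973; Sandell and Athans, 1974). Our residue classes are a form of quantization index modulation (Chen and Wornell, 2001), and our Gaussian messages are the full conditionals of Besag (1974). Siegelmann et al. (1997) show that networks with output feedback can simulate recurrent networks, and Chu et al. (2017) find hidden signals in trained image models. Feng and Meng (2026) and Jenkinson Alvarez (2026) study the states or bits needed for recursive prediction. In our problem the memory must also serve as the forecast, and a random part of it is erased at each step.

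## 7 Conclusion

Self-imputation is consistent for Markov processes. Among elliptic diffusions, this requires arbitrarily sensitive networks except in the decoupled affine case, and for linear SDEs with correlated noise we found the exact order of the precision needed. As in the original convergence theorem, the guarantees concern optimal weights. We ran no experiments and do not claim that gradient descent finds these codes.

## References

- J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36, 1974.
- J.-M. Bismut. An example of interaction between information and control. *IEEE Trans. Automat. Control* 18, 1973.
- B. Chen and G. Wornell. Quantization index modulation. *IEEE Trans. Inform. Theory* 47, 2001.
- C. Chu, A. Zhmoginov and M. Sandler. CycleGAN, a master of steganography. arXiv:1712.02950, 2017.
- P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.
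- C. Herrera, F. Krach and J. Teichmann. Neural jump ordinary differential equations: consistent continuous-time prediction and filtering. *ICLR*, 2021.
- K. Hornik, M. Stinchcombe and H. White. Multilayer feedforward networks are universal approximators. *Neural Networks* 2, 1989.
- R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.
- F. Krach, O. Löthgren and J. Teichmann. Operator Neural Jump ODEs. arXiv:2607.23110, 2026.
- F. Krach, M. Nübel and J. Teichmann. Optimal estimation of generic dynamics by path-dependent neural jump ODEs. arXiv:2206.14284, 2022.
- M. Le Morvan, J. Josse, E. Scornet and G. Varoquaux. What's a good imputation to predict with missing values? *NeurIPS*, 2021.
- N. Sandell and M. Athans. Solution of some nonclassical LQG stochastic decision problems. *IEEE Trans. Automat. Control* 19, 1974.
- H. Siegelmann, B. Horne and C. L. Giles. Computational capabilities of recurrent NARX neural networks. *IEEE Trans. Syst. Man Cybern. B* 27, 1997.

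# Appendix

## A Setup

### A.1 Process and observations

Let $X$ be continuous on $[0,T]$, with $X_0$ deterministic and $\mathbb E\sup_t|X_t|^2<\infty$. The observation times are $0=t_0<\dots<t_n\le T$, with $n$ finite. We have $m_0=\mathbf 1$, and $m_1,m_2,\dots$ are i.i.d. nonzero masks. The process, the times and the masks are independent. Times and masks together form the *schedule*.

The schedule is *standard* if the times come from a homogeneous Poisson process and every nonzero mask has positive probability. Constants $c,C>0$ may change from line to line. They never depend on $\delta$ or on the predictor.

### A.2 Optimal predictions

Put $o_i=(t_i,m_i,m_i\odot X_{t_i})$. If $k<i$ is the last index with $m_k=\mathbf 1$, set
$$w_i=(o_k,\dots,o_{i-1},t_i).$$
Let $\check X_i$ be the conditional expectation of $X_{t_i}$ given the schedule and the values in $w_i$. Define $\hat X_i$ in the same way from all earlier values. They agree if $X$ is Markov, or if no observation after time $0$ is complete.

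For fixed times and masks, the joint law of the values in $w_i$ and of $X_{t_i}$ depends measurably on those times and masks, and not on the rest of the schedule. Disintegrating this kernel gives one Borel function $\chi$ with $\check X_i=\chi(w_i)$ for all $i$.

### A.3 Rules

A *rule* is a Borel function $F(x,m,t,s)\in\mathbb R^d$. Its forecasts at precision $\delta$ are
$$Y_{i+1}=F(\tilde x_i,m_i,t_i,t_{i+1}-t_i),\qquad \tilde x_i=m_i\odot X_{t_i}+(\mathbf 1-m_i)\odot[Y_i]_\delta .$$
Every model (2) defines a rule $F_\theta$, with $Y_i=Y_{t_i-}$. Set $|x|_*^2=\sum_j\mathbb P(m_1^j=1)x_j^2$ and
$$\Psi^*=\langle|X_{t_i}-\check X_i|_*^2\rangle,\qquad \mathcal R_\delta(F)=\langle|Y_i-\check X_i|_*^2\rangle .$$

The forecast $Y_i$ is a function of $w_i$, and $m_i$ is independent of $(n,w_i,X_{t_i})$. Orthogonality of conditional expectations and the triangle inequality therefore give
$$\langle|m_i\odot(X_{t_i}-Y_i)|^2\rangle=\Psi^*+\mathcal R_\delta(F),\qquad \Phi_\delta(\theta)\ge\Psi^*+\mathcal R_\delta(F_\theta).\tag{3}$$

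We use networks with one hidden $\tanh$ layer. Let $\Theta_M$ contain the models whose latent dimension, widths and absolute weights are at most $M$. The *best excess loss* is
$$\mathcal E(\delta)=\inf_M\inf_{\theta\in\Theta_M}\Phi_\delta(\theta)-\Psi^*.$$

## B Convergence of the self-imputing NJ-ODE

**Theorem B.1.** *We have $\mathcal E(0)=0=\lim_{\delta\downarrow0}\mathcal E(\delta)$. If $\theta_{M,N}$ minimizes over $\Theta_M$ the empirical version of $\Phi_0$ on $N$ independent paths, then almost surely*
$$\lim_{M\to\infty}\limsup_{N\to\infty}\mathcal R_0(F_{\theta_{M,N}})=0 .$$

The idea is to store the state of a finite automaton in the residue class of each output coordinate. We first show that networks can imitate any bounded rule with values in a grid.

**Lemma B.2.** *If $\delta>0$ and $F$ is a bounded rule with values in $\delta\mathbb Z^d$, then $\mathcal E(0)$ and $\mathcal E(\delta)$ are at most $\mathcal R_\delta(F)$.*

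*Proof.* Fix $B>2\sup|F|$ and $0<\epsilon<\delta/4$. Apply Lusin's theorem to the laws of the inputs visited by $F$, after truncating $n$. It gives a compact set $K$ of inputs on which $F$ is continuous, $s>0$, and the imputed coordinates lie in $\delta\mathbb Z$. We can choose $K$ and $r$ so that, on an event $\Omega_0$ of probability at least $1-\epsilon$, all visited inputs lie in $K$ and $\sup_t|X_t|\le r$.

Enlarge $K$ to a compact set $K'$ by moving imputed coordinates by at most $\delta/4$. Let $F'$ round these coordinates and then apply $F$. This function is continuous on $K'$, and $s$ is bounded away from zero there. By Stone–Weierstrass there is a vector polynomial $q$ with
$$\big|B\tanh\big(x/B+s\,q(x,m,t,s)\big)-F'(x,m,t,s)\big|<\epsilon/2\quad\text{on }K'.$$
The first term is the rule of (2) with latent state $(h,x,m)\in\mathbb R^{3d}$ and
$$\rho(x,m)=(x/B,x,m),\qquad f=(\partial_s(sq),0,0),\qquad g=B\tanh h .$$

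Here $g$ is already a network. Networks approximate continuous functions uniformly on compact sets (Hornik et al., 1989). By Gronwall's inequality, we can replace $\rho$ and $f$ by networks so that the resulting rule is within $\epsilon$ of $F'$ on $K'$. We can also keep the output after a jump within $\epsilon$ of $B\tanh(x/B)$ on any prescribed bounded set.

On $\Omega_0$, induction shows that the network's inputs stay in $K'$ and round to the inputs of $F$. Its forecasts are therefore within $\epsilon$ of the forecasts $Y_i$ of $F$. This holds with feedback precision $0$ as well as $\delta$. Off $\Omega_0$, all output coordinates are still bounded by $B$.

Put $X^B=B\tanh(X/B)$. As $\epsilon\to0$, dominated convergence shows that both losses tend to
$$\Big\langle\big(|m_i\odot(X_{t_i}-X^B_{t_i})|+|m_i\odot(X^B_{t_i}-Y_i)|\big)^2\Big\rangle .$$
Let $B\to\infty$ and use (3). ∎

*Proof of Theorem B.1.* Choose increasing finite partitions $\mathcal P_k$ that generate the Borel sets of the observation space. If $w$ contains at most $k$ observations, let $\pi_k(w)$ list their cells in $\mathcal P_k$. Otherwise let it be an overflow symbol.

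The $\sigma$-algebras generated by $\pi_k$ and the final time increase to the Borel $\sigma$-algebra. Apply martingale convergence under the finite measure $\langle\mathbf 1_{\{w_i\in\cdot\}}\rangle$, and truncate. For every $\epsilon>0$ we obtain $k$ and a bounded Borel function $\tilde\chi$ with
$$\langle|\tilde\chi(\pi_k(w_i),t_i)-\check X_i|^2\rangle<\epsilon .$$

Label the values of $\pi_k$ by $0,\dots,Q-1$. Let $Y_i^j$ be the point of $\delta(\pi_k(w_i)+Q\mathbb Z)$ nearest to $\tilde\chi^j(\pi_k(w_i),t_i)$.

These forecasts come from a rule. Indeed, $o_i$ can be read from $(\tilde x_i,m_i,t_i)$. If $m_i=\mathbf 1$, it determines $\pi_k(w_{i+1})$. Otherwise any imputed coordinate reveals $\pi_k(w_i)$, which together with $o_i$ determines $\pi_k(w_{i+1})$. On inputs that cannot occur we let the rule be zero.

This rule is bounded and grid valued, and $\mathcal R_\delta\le2\epsilon+2dQ^2\delta^2$. Lemma B.2 gives the first claim.

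The set $\Theta_M$ is a finite union of compact sets. For $\delta=0$, the loss of one path is continuous on it and bounded by $C_M(1+\sup_t|X_t|^2)$. The uniform law of large numbers gives $\Phi_0(\theta_{M,N})\to\min_{\Theta_M}\Phi_0$ almost surely. Now use (3) and $\mathcal E(0)=0$. ∎

## C Equicontinuous rules

Call a sequence of rules $F_k$ *equicontinuous* if, on each bounded set, the maps $F_k(\cdot,m,t,s)$ have a modulus of continuity independent of $k,m,t,s$.

**Theorem C.1.** *Let the schedule be standard. Let $X$ solve (1) with Lipschitz coefficients and $a=\sigma\sigma^\top$ positive definite everywhere. The following are equivalent.*

1. *Some equicontinuous sequence of rules satisfies $\mathcal R_0(F_k)\to0$.*
2. *The matrix $a$ is diagonal, and for every $j$ the entry $a_{jj}$ depends only on $x_j$ and $\mu_j$ is an affine function of $x_j$.*

The idea is that an observation made just after a complete one leaves only one candidate for the limit. We then test this candidate at short times.

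*Proof.* Write $\varphi_s(z)=\mathbb E_zX_s$, which is Lipschitz in $z$ uniformly in $s\le T$. Call $F(x,m,t,s)=\varphi_s(x)$ the *plug-in rule*.

Suppose that $a$ is diagonal and $(\mu_j,a_{jj})$ depends only on $x_j$. By Lévy's characterization, the coordinates then solve scalar Lipschitz SDEs driven by independent Brownian motions, so they are independent. If the drifts are also affine, then $\varphi_{h+s}=\varphi_s\circ\varphi_h$, and the plug-in rule is exact. Thus 2 implies 1. Now assume 1, so that the forecasts of $F_k$ converge to $\hat X_i$ in probability.

**Step 1: the plug-in rule is exact.** Fix a mask $m$ and condition on $\{n=3,\ m_1=\mathbf 1,\ m_2=m\}$. Put $h=t_2-t_1$, $s=t_3-t_2$ and
$$\bar x=m\odot X_{t_2}+(\mathbf 1-m)\odot\varphi_h(X_{t_1}).$$
The imputed vectors at $t_2$ converge to $\bar x$ in probability. By equicontinuity, $F_k(\bar x,m,t_2,s)\to\hat X_3$ in probability.

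Condition further on $h<\epsilon t_2$. This does not change the law of $(X_{t_2},t_2,s)$, since $t_1/t_2$ is independent of $(t_2,t_3)$. As $\epsilon\to0$, both $\bar x-X_{t_2}$ and $\hat X_3-\varphi_s(X_{t_2})$ tend to zero in $L^2$. For the second difference, note that $\hat X_3$ is an orthogonal projection of $\varphi_s(X_{t_2})$ onto a space containing $\varphi_s(X_{t_1})$. Using equicontinuity again, we get
$$F_k(X_{t_2},m,t_2,s)\to\varphi_s(X_{t_2})\quad\text{in probability.}$$

Pass to a subsequence that converges almost surely for every $m$. By the support theorem for nondegenerate diffusions, $X_t$ has full support for $t>0$. For almost every $(t,s)$, the maps $F_k(\cdot,m,t,s)$ therefore converge to $\varphi_s$ on a dense set, and hence locally uniformly. Since $\hat X_1=\varphi_{t_1}(X_0)$, induction on $i$ shows that the forecasts of the plug-in rule equal $\hat X_i$ almost surely.

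**Step 2: the coordinates decouple.** Let $m$ hide only coordinate $j$. Condition on $\{n=4,\ m_1=\mathbf 1,\ m_2=m_3=m\}$, on $X_{t_1}=z$, and on the next three gaps $h,s,u$. Restart time at $t_1$. Listing coordinate $j$ first, the two imputed vectors are
$$\xi=(\varphi_h^j(z),X_h^{-j}),\qquad \xi'=(\varphi_s^j(\xi),X_{h+s}^{-j}).$$

Let $\psi$ be a smooth compactly supported function of $x_{-j}$, and put $\Delta\psi=\psi(X_{h+s})-\psi(X_h)$. This variable is observed, so Step 1 gives
$$\mathbb E_z[(X^j_{h+s+u}-\varphi_u^j(\xi'))\,\Delta\psi]=0$$
for a dense set of $(z,h,s,u)$ with $h+s+u<T$. The left side is continuous in these parameters. Taking $u=0$, we obtain
$$\mathbb E_z[(X^j_{h+s}-\varphi_s^j(\xi))\,\Delta\psi]=0$$
for all $z$ and all $h,s\ge0$ with $h+s<T$.

Split the first factor as $(X^j_{h+s}-X^j_h)+(X^j_h-\xi^j)+(\xi^j-\varphi^j_s(\xi))$. The last part contributes $O(s^{3/2})$. Divide by $s$ and let $s\to0$. With $\mathcal L$ the generator, Itô's formula gives
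$$\mathbb E_z[(a\nabla\psi)_j(X_h)]+\operatorname{Cov}_z(X_h^j,\mathcal L\psi(X_h))=0 .$$

At $h=0$ this says that $a_{jl}=0$ for $l\ne j$. Hence the covariance vanishes for every $h$. The function $\mathcal L\psi$ is locally Lipschitz with polynomial growth. At each point $z$ where it is differentiable, the covariance equals $h\,a_{jj}(z)\,\partial_j\mathcal L\psi(z)+o(h)$. By Rademacher's theorem, $\mathcal L\psi$ does not depend on $x_j$.

Choosing $\psi$ locally equal to $x_l$ and to $x_l^2$ shows that $\mu_l$ and $a_{ll}$ do not depend on $x_j$ for $l\neq j$. Since $j$ was arbitrary, the coordinates are independent scalar diffusions.

**Step 3: the drifts are affine.** We now work with one coordinate and drop its index. Exactness at the observation following an imputation gives $\varphi_{h+s}=\varphi_s\circ\varphi_h$. Differentiating at $s=0$ yields
$$\mathbb E_z\mu(X_h)=\mu(\mathbb E_zX_h)\qquad(z\in\mathbb R,\ h<T).\tag{4}$$

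Suppose that $\mu$ is not affine. Then one of the functions $\nu=\pm\mu$ lies strictly below one of its chords somewhere. Subtract this chord and $cx^2$, with $c>0$ small. The result attains its minimum over the chord's interval at an interior point $z_*$. Since $\nu$ grows at most linearly, there are $\lambda$ and $C$ with
$$\nu(x)\ge\nu(z_*)+\lambda(x-z_*)+c(x-z_*)^2-C(x-z_*)^4\qquad(x\in\mathbb R).$$

Since $|\varphi_h(z)-z|\le Ch(1+|z|)$, for small $h$ there is $z_h=z_*+O(h)$ with $\varphi_h(z_h)=z_*$. Start the process at $z_h$ and take expectations. By (4) we get $0\ge c\,a(z_*)h+o(h)$, a contradiction. ∎

**Remark C.2.** By Gronwall's inequality, a common Lipschitz bound on $\rho,f,g$ makes the rules $F_\theta$ equicontinuous. If condition 2 fails, the loss of all such models is therefore bounded away from $\Psi^*$.

## D Feedback of finite precision

Throughout this section the schedule is standard and $\delta>0$ is sufficiently small. A rule is called $\Lambda$-Lipschitz, with $\Lambda\ge1$, if it is so in $x$ for all $(m,t,s)$.

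**Theorem D.1.** *Let $dX_t=(AX_t+b)\,dt+\sigma\,dW_t$ in $\mathbb R^d$, with $d\ge2$ and $\Sigma=\sigma\sigma^\top$ positive definite. Suppose that the graph joining $j$ and $l$ when $\Sigma_{jl}\ne0$ is connected. Then*
$$c\,\delta^{2/(d+2)}\le\mathcal E(\delta)\le C\,\delta^{2/(d+2)}.$$
*Moreover, every $\Lambda$-Lipschitz rule satisfies $\mathcal R_0(F)\ge c\Lambda^{-4/(d+1)}$.*

**Theorem D.2.** *Let $X=(B,\ W+\kappa\sin B)$, where $B$ and $W$ are independent Brownian motions. For all but countably many $\kappa$, and every $\varepsilon>0$, there is $c>0$ such that $\mathcal E(\delta)\ge c\delta^\varepsilon$ and every $\Lambda$-Lipschitz rule satisfies $\mathcal R_0(F)\ge c\Lambda^{-\varepsilon}$.*

By Itô's formula, the second process is a uniformly elliptic diffusion with smooth, bounded, Lipschitz coefficients.

The lower bounds count how many parameters of the past must pass through a single imputed number. The upper bound implements the messages of Section 4.

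### D.1 A volume bound

Fix $r\ge2$ and masks $m_1,\dots,m_{r+1}$ such that $m_r$ hides only coordinate 1. Condition on these masks and on $n=r+2$. Divide the data into three parts:

- the past $p$, consisting of the times and observed values with indices $1,\dots,r-1$;
- the present time $t=t_r$;
- the future $v$, consisting of $t_{r+1},t_{r+2}$ and the values observed at $t_r,t_{r+1}$.

Put $G(p,t,v)=(\hat X_r^1,\hat X_{r+1},\hat X_{r+2})$. In both theorems, $(p,t,v)$ has a positive continuous density on the open set where the times are strictly ordered, and $G$ is smooth there. Indeed, these functions are given by Gaussian integrals and their ratios.

**Lemma D.3.** *Suppose that, at some $(p,t)$, there are $D\ge2$ partial derivatives $\partial_{p_k}G$ that are linearly independent as functions of $v$. Then every rule satisfies $\mathcal R_\delta(F)\ge c\delta^{2/D}$, and every $\Lambda$-Lipschitz rule satisfies $\mathcal R_0(F)\ge c\Lambda^{-4/(D-1)}$.*

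*Proof.* Choose a compact set $V$ of admissible futures on which the derivatives are independent in $L^2(V)$. Write $p=(p',p'')$, where $p'\in\mathbb R^D$ contains the selected coordinates. On a small box $\mathcal B$ around the given $(p,t)$,
$$\|G(p',p'',t,\cdot)-G(\bar p',p'',t,\cdot)\|_{L^2(V)}\ge c|p'-\bar p'|.\tag{5}$$

The number $Z=[Y_r^1]_\delta$ is a function of $(p,t)$. Let $\tilde G(Z,t,v)$ consist of $Z$ and the next two forecasts obtained when $Z$ is imputed at $t_r$. It differs from $(Y_r^1,Y_{r+1},Y_{r+2})$ by at most $\Delta$. Here $\Delta=\delta$ for rounded feedback, and $\Delta=3\Lambda^2\delta$ for a $\Lambda$-Lipschitz rule with exact feedback. The density is bounded below on $\mathcal B\times V$, so the corresponding risk $\mathcal R$ satisfies
$$\mathcal R+\Delta^2\ge c\int_{\mathcal B}\|G(p,t,\cdot)-\tilde G(Z,t,\cdot)\|_{L^2(V)}^2\,dp\,dt .$$

Fix $(p'',t)$ and consider those $p'$ for which the norm is at most $\epsilon\le1$. For them $Z$ is bounded, so it takes at most $C/\delta$ values. By (5), each value accounts for a set of diameter at most $C\epsilon$. The total volume is thus at most $C\epsilon^D/\delta$.

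If $\epsilon$ is a small multiple of $\delta^{1/D}$, this is less than half the available volume. Hence $\mathcal R+\Delta^2\ge c\delta^{2/D}$, which proves the first claim. For the second, take $\delta$ to be a small multiple of $\Lambda^{-2D/(D-1)}$. ∎

### D.2 Lower bound for linear SDEs

**Lemma D.4.** *If $\Sigma$ is positive definite with connected graph, the coordinates can be ordered so that its lower triangular Cholesky factor $L$ satisfies $(L^{-1})_{k1}\neq0$ for all $k$.*

*Proof.* Let $\Sigma_{[k]}$ be the leading $k\times k$ block. Since $(\Sigma_{[k]}^{-1})_{k1}=(L^{-1})_{kk}(L^{-1})_{k1}$, we need an order in which all these entries are nonzero.

Put $w=\Sigma^{-1}e_1$. Connectedness implies $w_k\ne0$ for some $k\ne1$. Choose such a $k$ at maximal graph distance from 1. We claim that removing $k$ leaves a connected graph.

Otherwise, take a remaining component that does not contain 1. Its vertices are farther from 1 than $k$ is, so $w$ vanishes on it. For a neighbour $l$ of $k$ in this component we get $0=(\Sigma w)_l=\Sigma_{lk}w_k\ne0$, a contradiction.

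Put $k$ last and repeat the argument for the remaining principal submatrix. ∎

*Proof of the lower bounds in Theorem D.1.* Order the coordinates as in Lemma D.4, and take $r=d+1$ and $t=T/2$. For $i\le d$, let $m_i$ reveal coordinates $1,\dots,d+1-i$. Let $m_{r+1}$ reveal only coordinate 1.

Given the past, $X_t$ is Gaussian with mean $y$ and covariance $P=J^{-1}$. After $x=X_t^{-1}$ is revealed, coordinate 1 has variance $\omega=1/J_{11}$ and mean $\omega((Jy)_1-J_{1,-1}x)$. Hence $G$ depends on $p$ only through
$$\vartheta=(y_1,(Jy)_1,Je_1)\in\mathbb R^{d+2}.$$
We show that the derivative of $p\mapsto\vartheta$ is surjective somewhere and that the derivative of $\vartheta\mapsto G(\cdot)$ is injective. Lemma D.3 with $D=d+2$ and (3) then finish the proof.

**Surjectivity.** Let $\alpha_k=t-t_{d+1-k}$ be the time since coordinate $k$ was last seen. Since $m_1=\mathbf 1$, the covariance is a smooth function $P(A,\alpha)$.

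For $A=0$ the noise is $L$ times a standard Brownian motion, and observing the first $k$ coordinates of $X$ amounts to observing the first $k$ coordinates of that motion. Thus
$$P(0,\alpha)=L\operatorname{diag}(\alpha)L^\top,\qquad Je_1=L^{-\top}\operatorname{diag}(\alpha)^{-1}L^{-1}e_1 .$$
By Lemma D.4, the map $\alpha\mapsto Je_1$ has an invertible derivative. Brownian scaling gives $P(A,h\alpha)=hP(hA,\alpha)$, so the same is true for any $A$ at some sufficiently small $\alpha$. After moving $\alpha$ slightly, $Je_1$ is also not parallel to $e_1$.

With the times fixed, $y$ is an affine function of the observed values. It is onto $\mathbb R^d$: adding the revealed coordinates of $e^{(t_i-t_1)A}z$ to each observation adds $e^{(t-t_1)A}z$ to $y$. Therefore $(y_1,(Jy)_1)$ can be varied freely without changing $J$.

**Injectivity.** Consider a direction in $\vartheta$ along which the derivative of $G$ vanishes for all $v$. From $\hat X_r^1$, the derivative of $y_1$ vanishes. Each later forecast is an invertible affine function of the preceding posterior mean. From $\hat X_{r+1}$, the derivatives of $\omega(Jy)_1$ and $\omega J_{1,-1}$ therefore vanish.

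Put $s=t_{r+1}-t$, $u=e^{sA}e_1$ and $Q=\int_0^se^{hA}\Sigma e^{hA^\top}dh$. The posterior mean at $t_{r+1}$ has slope
$$\frac{\omega u_1u+Qe_1}{\omega u_1^2+Q_{11}}$$
in the value observed there. Its derivative in $\omega$ is a positive multiple of
$$u_1(Q_{11}u-u_1Qe_1)=s(\Sigma_{11}e_1-\Sigma e_1)+O(s^2).$$
By connectedness this is nonzero for small $s$. So the derivative of $\omega$ vanishes too, and the direction is zero. ∎

### D.3 Upper bound for linear SDEs

We describe a Gaussian law by its mean and covariance, and write $|x|_J^2=x^\top Jx$. Say that $(y',P')$ is *$(\beta,u)$-close* to $(y,P)$ if
$$e^{-\beta}P\le P'\le e^\beta P,\qquad (y'-y)(y'-y)^\top\le u^2P'.$$

**Lemma D.5.** *Propagation by the linear SDE preserves $(\beta,u)$-closeness. If $P$ is invertible and both laws are conditioned on the same coordinates of a point $x$, the results are $(\beta,u^+)$-close, with*
$$u^+=u+e^{\beta/2}(e^\beta-1)\,|x-y|_{P^{-1}}.$$

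*Proof.* Propagation applies the same affine map and adds the same covariance, which preserves both inequalities.

Put $J=P^{-1}$ and $J'=P'^{-1}$, and let $U$ be the set of missing coordinates. The posterior precisions are $J_{UU}$ and $J'_{UU}$, so the first inequality persists.

The posterior means are $\Pi y$ and $\Pi'y'$, where $\Pi$ and $\Pi'$ project onto $x+\mathbb R^U$ orthogonally for $J$ and $J'$. We have $|\Pi'y'-\Pi'y|_{J'}\le u$. For $w=\Pi'y-\Pi y\in\mathbb R^U$, the two orthogonality relations give
$$|w|_{J'}^2=-w^\top(J'-J)(\Pi y-y)\le(e^\beta-1)\,e^{\beta/2}|w|_{J'}\,|x-y|_J .$$
The triangle inequality finishes the proof. ∎

**Lemma D.6.** *Let $P_i$ be the conditional covariance of $X_{t_i}$ before observation $i$, and let $\alpha_j$ be the time since coordinate $j$ was last seen. Uniformly in the schedule, $c\operatorname{diag}(\alpha)\le P_i\le C\operatorname{diag}(\alpha)$.*

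*Proof.* For a deterministic step function $\phi$, the centred integral $\int_0^T\phi\cdot dX$ equals $\int_0^T(\phi+\mathcal V\phi)\cdot\sigma\,dW$, where
$$\mathcal V\phi(s)=\int_s^Te^{(h-s)A^\top}A^\top\phi(h)\,dh .$$
This is a Volterra operator with bounded kernel, so $I+\mathcal V$ is invertible on $L^2$. The variance of every linear combination of values of $X$ is therefore comparable to its counterpart for standard Brownian motion.

Now $z^\top P_iz$ is the least variance of $z\cdot X_{t_i}$ minus a linear combination of earlier observed values. For standard Brownian motion this minimum is $\sum_j\alpha_jz_j^2$. ∎

*Proof of the upper bound in Theorem D.1.* We construct a rule to which Lemma B.2 applies.

**Step 1: quantization.** Suppose the rule has computed a nondegenerate Gaussian law $(y',P')$, and put $J'=P'^{-1}$. Choose integers $k_j$ with $4^{k_j}\le J'_{jj}<4^{k_j+1}$. Set
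$$S=\operatorname{diag}(2^{k_j}),\qquad R=S^{-1}J'S^{-1}.$$
The entries of $R$ are bounded by 4. Let $k$ be the least positive integer with $|Sy'|\le2^k$. Let $\ell$ be the least integer that bounds $k$, all $|k_j|$ and $\|R^{-1}\|$.

If $\ell2^k\delta>1$, declare *failure*. Otherwise put
$$\eta=(2^k\delta)^{1/(d+2)}\le1,\qquad \tau=\frac{\eta}{2d\ell},\qquad \bar R=[R]_\tau,\qquad \bar z=[\bar RSy']_\tau .$$
Define $\bar J=S\bar RS$ and $\bar y=\bar J^{-1}S\bar z$. Since $\|\bar R-R\|\le\eta/(4\ell)$ and $R\ge I/\ell$,
$$e^{-\eta}J'\le\bar J\le e^\eta J',\qquad |\bar y-y'|_{\bar J}=|\bar z-\bar RSy'|_{\bar R^{-1}}\le\eta .\tag{6}$$

**Step 2: encoding.** The message of coordinate $j$ consists of $k,\ell,k_1,\dots,k_d$, row $j$ of $\bar R$, and $\bar z_j$. For given $(k,\ell)$, the number of possible messages is at most
$$N_{k,\ell}=C\ell^{2d+1}2^k\eta^{-(d+1)}=C\ell^{2d+1}\eta/\delta .$$
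Give each of them the length $\lceil\log_2(4\ell^3N_{k,\ell})\rceil$, and give failure the length 1. Since $1\le k\le\ell$, the sum of $2^{-\text{length}}$ is at most $\frac12+\sum_\ell(4\ell^2)^{-1}<1$.

By Kraft's theorem there is a prefix-free binary code with these lengths. We may take the failure word to be $0$. Reading each word from the least significant bit upward turns the code into disjoint residue classes of integers.

For each $j$, output the point $Y^j$ nearest to $y'_j$ such that $Y^j/\delta$ lies in the class of message $j$. Then
$$|Y-y'|\le C\ell^{2d+4}\eta .\tag{7}$$
In case of failure, output $0$. For fixed $\delta$ the outputs are bounded, because only finitely many pairs $(k,\ell)$ avoid failure and $|y'|\le2^{k+\ell}$.

**Step 3: decoding.** Let $U$ and $O$ be the missing and the observed coordinates. If $U$ is empty, restart from the point mass at the observation. If a failure word arrives, output $0$ again. Otherwise the received messages determine the rows of $\bar J$ and the entries of $\bar J\bar y=S\bar z$ indexed by $U$. They therefore determine the posterior of $X^U$, which has precision $\bar J_{UU}$ and mean
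$$\bar J_{UU}^{-1}\big((\bar J\bar y)_U-\bar J_{UO}X^O_{t_i}\big).$$
Propagate this law to the forecast time and apply Steps 1 and 2. With output zero on all other inputs, this defines a bounded rule with values in $\delta\mathbb Z^d$.

**Step 4: the error.** Put
$$\gamma=1\wedge\min_i(t_i-t_{i-1}),\qquad \Xi=1+\max_i\big(|\hat X_i|+|X_{t_i}-\hat X_i|_{P_i^{-1}}\big).$$
Consider a step $i$ at which the rule has computed a law $(y',P')$. Let $\beta\le n$ be the sum of the numbers $\eta$ used since the last complete observation.

By (6), a quantization changes closeness parameters $(\beta_0,u)$ to $(\beta_0+\eta,\ e^{\eta/2}u+\eta)$. Combining this with Lemma D.5 shows by induction that $(y',P')$ is $(\beta,C^n\Xi\beta)$-close to $(\hat X_i,P_i)$. Lemma D.6 now gives
$$|y'-\hat X_i|\le C^n\Xi\beta,\qquad C^{-n}\operatorname{diag}(\alpha)^{-1}\le J'\le C^n\operatorname{diag}(\alpha)^{-1}.\tag{8}$$
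In particular, $|y'|\le C^n\Xi$ and $\|R^{-1}\|\le C^n$. Since $\gamma\le\alpha_j\le T$, at every such step
$$2^k\le\Gamma:=C^n\Xi\gamma^{-1/2},\qquad \ell\le\ell_*:=C^n\big(1+\log(\Xi/\gamma)\big).$$

Every $\eta$ is thus at most $(\Gamma\delta)^{1/(d+2)}$. If step $i$ does not output failure, (7) and (8) give
$$|Y_i-\hat X_i|\le C^n\,\Xi\,\ell_*^{2d+4}\,(\Gamma\delta)^{1/(d+2)} .$$
If it does, then $\ell_*\Gamma\delta>1$ and $|Y_i-\hat X_i|\le\Xi$, so the same bound holds. Consequently
$$\max_i|Y_i-\hat X_i|^2\le\delta^{2/(d+2)}\,\gamma^{-1/(d+2)}\,\Upsilon,$$
where $\Upsilon$ is a fixed polynomial in $C^n$, $\Xi$ and $\log(1/\gamma)$.

Given the schedule, $|X_{t_i}-\hat X_i|_{P_i^{-1}}^2$ is chi-squared with $d$ degrees of freedom, and the moments of $\hat X_i$ are uniformly bounded. Moreover, $n$ is Poisson and $\mathbb P(\gamma<x)\le Cx$. Hence $\Upsilon$ has all moments and $\mathbb E\gamma^{-2/(d+2)}<\infty$. Cauchy–Schwarz gives $\mathcal R_\delta\le C\delta^{2/(d+2)}$, and Lemma B.2 completes the proof. ∎

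### D.4 The nonlinear example

*Proof of Theorem D.2.* Fix $r\ge3$. Take $m_1=\dots=m_r=(0,1)$, $m_{r+1}=(1,0)$ and $t_k=kh$, with $h=T/(r+3)$. Denote the observed values by $\xi_1,\dots,\xi_r$ and $x$. Put $\xi_0=0$ and $S_k=\sin B_{t_k}$.

Given these data, $B$ on $[0,t_{r+1}]$ has the law of a Brownian bridge from $0$ to $x$, reweighted by
$$\exp\Big(-\frac1{2h}\sum_{k=1}^r\big(\xi_k-\xi_{k-1}-\kappa(S_k-S_{k-1})\big)^2\Big).$$
Write $\mathbb E_\kappa$ and $\operatorname{Cov}_\kappa$ for this law. Since $W_{t_r}=\xi_r-\kappa S_r$,
$$\hat X_{r+2}^2=\xi_r-\kappa\,\mathbb E_\kappa S_r+\kappa e^{-h/2}\sin x .$$
For $1\le k<r$, differentiation at $\xi=0$ gives
$$\partial_{\xi_k}\hat X_{r+2}^2=\frac{\kappa^2}{h}\,q_k(\kappa,x),\qquad q_k(\kappa,x)=\operatorname{Cov}_\kappa(S_r,\ S_{k+1}-2S_k+S_{k-1}).$$
The variables $S_k$ are bounded, so $q_k$ is real analytic in $\kappa\in\mathbb R$.

At $\kappa=0$ the law is the bridge itself. For $1\le k\le r$, the variable $B_{t_k}$ then has mean $kx/(r+1)$, some variance $v_k$, and covariance $c_k>0$ with $B_{t_r}$. The Gaussian characteristic function gives
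$$\operatorname{Cov}_0(S_r,S_k)=\tfrac12e^{-(v_k+v_r)/2}\Big[(e^{c_k}-1)\cos\tfrac{(r-k)x}{r+1}+(1-e^{-c_k})\cos\tfrac{(r+k)x}{r+1}\Big].$$
The highest frequency of $q_k(0,\cdot)$ is therefore $(r+k+1)/(r+1)$. These frequencies are distinct, so the $r-1$ functions are linearly independent.

Choose $x_1,\dots,x_{r-1}$ with $\det(q_k(0,x_l))\ne0$. By analyticity, $\det(q_k(\kappa,x_l))$ vanishes for at most countably many $\kappa$. Exclude these values for every $r$, and also exclude $\kappa=0$. For each remaining $\kappa$, Lemma D.3 applies with $D=r-1$ for every $r\ge3$. Taking $r$ large and using (3) proves both bounds. ∎
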